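# Optimal Variance and Entropy of Probabilistic Symmetrization with Local Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic symmetrization makes an arbitrary model permutation equivariant by feeding it random reorderings of a graph, obtained by sorting the outputs of a small noisy graph neural network. Its advantage over group averaging has been attributed to the network learning consistent orderings. We determine how consistent these orderings can be on graphs of bounded degree. Consider a network with receptive radius $r$ and a virtual node that broadcasts $b$ bits. If $b=o(n\log n)$, the variance of the reordered adjacency matrix is at least, up to $o(n)$, the minimum number of edges cut by a partition into subsets of radius-$r$ balls. This value is attained with $b=O(n)$, and within a factor of two by a deeper network with no virtual node. On connected graphs with $b\gg n$, the least entropy of the reordered graph is $(\gamma_r\log n-b)_++o(n\log n)$, where $\gamma_r$ is the fractional distance-$r$ domination number. Exact canonicalization therefore takes $(1+o(1))\gamma_r\log n$ broadcast bits, and approximate canonicalization without a broadcast is possible exactly on hyperfinite classes.

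## 1 Introduction

Symmetrization lets a general-purpose model process data with symmetries. For graphs, the probabilistic symmetrization of Kim et al. [1] replaces a base function $f$ with

$$\phi(\mathbf x)=\mathbb E_{p(g|\mathbf x)}\big[g\cdot f(g^{-1}\cdot\mathbf x)\big],$$

where $p(g|\mathbf x)$ is an equivariant distribution on the symmetric group. To draw $g$, one gives the nodes independent noise, runs a graph neural network (GNN), and sorts the nodes by their outputs. The GNN in [1] has three layers and a virtual node.

Equivariance and universality hold for every equivariant $p$, including the uniform distribution. They cannot explain why a learned $p$ does better. Kim et al. conjecture that training makes the sampled orderings consistent, so that $f$ sees fewer versions of each graph, and they observe this effect empirically. This raises a question: **how consistent can the orderings of a shallow noisy network be?**

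The usual limitations of GNNs do not give an answer. The noise distinguishes all nodes, the virtual node connects them in two steps, and sorting is a global operation.

Our starting point is that sorting hides little. After suitable quantization to $n$ levels, the scores are determined by their ranks up to $4^n$ possibilities. A generalized Hölder inequality then bounds the probability that any set of nodes receives prescribed ranks. It follows that the edges placed in predictable positions form clusters, almost all of which lie in a single receptive field. The same inequality bounds the entropy by a linear program.

We match both bounds with constructions. The optimal variance is a graph partitioning number, and the optimal entropy is given by a fractional domination number. For example, on a long cycle the three-layer architecture of [1], at fixed width and precision, retains asymptotically at least $1/7$ of both the variance and the entropy of group averaging, whatever its weights.

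## 2 Consistency of Local Symmetrization

Sections 2.1 and 2.2 give the optimal variance and entropy. Section 2.3 treats growing depth, and Section 2.4 compares with earlier work. Proofs are collected in Appendix A.1.

**Problem Setup.** An input $\mathbf x=(V,E)$ is a simple graph on $n\ge2$ nodes, with degrees at most a fixed $\Delta\ge 2$ and node labels in a fixed finite set. Let $B_r(v)$ be the set of nodes within distance $r$ of $v$. Each node carries independent noise $\epsilon_v\sim\mathrm{Unif}[0,1]$, which can encode any countable collection of random numbers.

The *$r$-view* of $v$ is the isomorphism class of the subgraph induced on $B_r(v)$, rooted at $v$, with its labels and noise. Erasing the noise gives the *$r$-type* of $v$.

An *$(r,b)$-symmetrizer* works in three steps.

1. A virtual node broadcasts $W\in\{1,\dots,2^b\}$, an arbitrary permutation-invariant function of $(\mathbf x,\boldsymbol\epsilon)$ and of its own noise.
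2. Each node computes a real score $Z_v=q_W(r\text{-view of }v)$.
3. The nodes are sorted lexicographically by the *keys* $(Z_v,\xi_v)$, where the $\xi_v$ are independent uniform tie-breakers.

All functions are measurable and may depend on $n$. The model includes every $r$-layer GIN whose virtual-node states occupy $b$ bits in total, with any width and precision at the other nodes.

Write $\pi(v)$ for the rank of $v$. The base function receives the *presentation* $\pi\mathbf x=g^{-1}\cdot\mathbf x$. Let $A^\pi$ be its adjacency matrix and $\bar A=\mathbb EA^\pi$. We study the Shannon entropy $\mathcal H$ of $\pi\mathbf x$ and the variance

$$\mathcal V=\sum_{i<j}\operatorname{Var}(A^\pi_{ij})=|E|-\sum_{i<j}\bar A_{ij}^2 .$$

Their infima over $(r,b)$-symmetrizers are denoted $\mathcal H^*_{r,b}(\mathbf x)$ and $\mathcal V^*_{r,b}(\mathbf x)$.

The variance is the expected number of edges of one presentation that are absent from an independent one. Also, $\mathcal V/N$ is the worst mean squared error of an $N$-sample invariant average, over vector-valued 1-Lipschitz functions of $(A^\pi_{ij})_{i<j}$. Group averaging has $\mathcal V=|E|-O(1)$ and, on connected graphs, $\mathcal H=n\log n-O(n)$. Canonicalization has $\mathcal V=\mathcal H=0$.

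Logarithms are in base 2. Unless stated otherwise, $r$ is fixed, and $C$ denotes constants depending only on $r$, $\Delta$ and the label set.

### 2.1 Optimal Variance

Consider partitions of $V$ in which each part is contained in some ball $B_r(c)$. Let $\operatorname{cut}_r(\mathbf x)$ be the least number of edges between different parts of such a partition.

**Theorem 1.** *For every $\mathbf x$ and every $b$,*

$$\mathcal V^*_{r,b}(\mathbf x)\ \ge\ \operatorname{cut}_r(\mathbf x)-C\,\frac{n+b}{\log n}.$$

*If $b\ge Cn$, then $\mathcal V^*_{r,b}(\mathbf x)\le\operatorname{cut}_r(\mathbf x)+1$. Hence $\mathcal V^*_{r,b}(\mathbf x)=\operatorname{cut}_r(\mathbf x)+o(n)$ whenever $Cn\le b=o(n\log n)$.*

*Proof.* See Appendix A.1.2. ∎

The upper bound uses a wide virtual node. With more layers, and at the cost of a factor of two, the virtual node can be removed.

**Theorem 2.** *For every $\rho$ and $\delta>0$ there is an $r$ such that, for each sufficiently large $n$, a single $(r,0)$-symmetrizer satisfies*

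$$\mathcal V\le2\operatorname{cut}_\rho(\mathbf x)+\delta n\qquad\text{for all inputs }\mathbf x\text{ on }n\text{ nodes}.$$

*Proof.* See Appendix A.1.3. ∎

A class of inputs is *hyperfinite* if for every $\delta>0$ there is a $\rho$ with $\operatorname{cut}_\rho(\mathbf x)\le\delta n$ throughout the class. Planar graphs of bounded degree are hyperfinite [2], while expanders are not.

**Corollary 1.** *The following are equivalent for a class of inputs.*

1. *The class is hyperfinite.*
2. *For every $\delta>0$ there is an $r$ with $\mathcal V^*_{r,0}(\mathbf x)\le\delta n$ for all sufficiently large members $\mathbf x$.*
3. *The same holds for $\mathcal V^*_{r,b}$ with some $b=o(n\log n)$.*

*Proof.* Theorem 2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Theorem 1 gives $3\Rightarrow1$ for large members. The finitely many others are handled by increasing $\rho$. ∎

### 2.2 Optimal Entropy

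A graph can have small variance and still have very many presentations. Their number is governed by the *fractional distance-$r$ domination number*

$$\gamma_r(\mathbf x)=\min\Big\{\sum_uy_u:\ y\ge0,\ \sum_{u\in B_r(v)}y_u\ge1\ \text{ for all }v\Big\}.$$

If all $r$-balls have at most $k$ nodes, then $\gamma_r\ge n/k$. Equality holds if they all have exactly $k$.

**Theorem 3.** *The following hold uniformly over connected inputs $\mathbf x$.*

1. *Under any $(r,b)$-symmetrizer, every presentation has probability at most $2^{b+Cn}n^{-\gamma_r(\mathbf x)}$.*
2. *If $b/n\to\infty$, then*
$$\mathcal H^*_{r,b}(\mathbf x)=\big(\gamma_r(\mathbf x)\log n-b\big)_++o(n\log n).$$
*If all $r$-balls have the same size, this holds for every $b\ge0$.*
3. *The least $b$ for which some presentation can have probability at least $1/2$ is $(1+o(1))\gamma_r(\mathbf x)\log n$. The same is true with $1-e^{-2^n}$ in place of $1/2$.*

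*Proof.* See Appendix A.1.4. ∎

To leading order, each broadcast bit removes one bit of entropy, until the symmetrizer becomes a canonicalizer. Since $\gamma_r=\Theta(n)$, part 3 also shows that $o(n\log n)$ cannot be replaced by $O(n\log n)$ in Theorem 1.

### 2.3 Growing Depth

If all nodes have different types, sorting by type is a canonicalization. When the number of types is polynomially smaller than $n$, a partitioning bound holds at every sublogarithmic depth.

**Theorem 4.** *Fix $a\in(0,1)$. Suppose that $r=o(\log n)$, that $b\le n^{1-a}$, and that $\mathbf x$ has at most $n^{1-a}$ different $r$-types. Then*

$$\mathcal V^*_{r,b}(\mathbf x)\ge\operatorname{cut}_{2r}(\mathbf x)-o(n).$$

*Proof.* See Appendix A.1.5. ∎

### 2.4 Relation to Other Limits on Symmetrization

Known obstructions to canonicalization [3] and to small frames [4] come from automorphisms and continuity [5]. Covering numbers relate the regularity of a canonicalization to generalization [6]. Our bounds come from locality and apply to discontinuous scores.

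Random features give GNNs universality at a fixed graph size [7], with limits imposed by communication [8] and by uniformity across sizes [9]. Those results concern the functions a network computes. Ours hold even for a network tailored to one known graph. Local canonical labeling [10] treats the complementary case in which neighborhoods already identify the nodes.

The closest results concern coordination games. Hutchcroft, Rospuskova and Tamuz [11] show that locally computed unbiased bits can agree across almost all edges exactly on hyperfinite graphs. Peretz and Kraizberg [12] convert such bits into a partition with a logarithmic loss. Our setting differs in three ways: ranks are not local, a broadcast is allowed, and the ranks of neighbors may be related through an arbitrary sparse graph. Theorem 1 nevertheless recovers a partition with the same radius and leading constant one. We know of no earlier determination of the optimal variance or entropy of these orderings.

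## 3 Examples

We evaluate the bounds on two families without node labels. If the girth exceeds $2r+1$, then

$$\operatorname{cut}_r(\mathbf x)=|E|-n+\operatorname{dom}_r(\mathbf x),\tag{1}$$

where $\operatorname{dom}_r$ is the least number of $r$-balls covering $V$. Indeed, the uncut edges form a spanning forest with at least $\operatorname{dom}_r$ components. Equality is attained by assigning each node to its nearest center in a smallest cover, breaking ties by a fixed order of the centers. On these graphs, integer domination controls the variance and fractional domination controls the entropy.

### 3.1 Cycles

On cycles, the virtual node strictly improves the optimal variance.

**Proposition 1.** *For fixed $r\ge1$, the $n$-cycle satisfies $\mathcal V^*_{r,0}\ge n/(r+1)-o(n)$.*

*Proof.* See Appendix A.1.6. ∎

Table 1 combines this with Theorems 1 and 3.

**Table 1.** Leading-order values on the $n$-cycle. Each column is optimized separately.

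| Method | Variance | Entropy |
|---|---|---|
| Group averaging | $n$ | $n\log n$ |
| Radius $r$, $b=0$ | at least $n/(r+1)$ | $n\log n/(2r+1)$ |
| Radius $r$, $Cn\le b=o(n\log n)$ | $n/(2r+1)$ | $n\log n/(2r+1)$ |
| Radius $r$, $b\ge(1+\delta)n\log n/(2r+1)$ | $o(1)$ | $o(1)$ |

Kim et al. measure consistency by the row entropy of the mean permutation matrix. That statistic does not distinguish the rows of this table. On a vertex-transitive graph, equivariance forces every entry of the mean matrix to equal $1/n$.

### 3.2 Regular Graphs of Large Girth

On these graphs the variance stays at a plateau over a long range of depths.

**Proposition 2.** *Fix $d\ge3$ and $a\in(0,1)$. Let $\mathbf x$ be $d$-regular with girth $\Omega(\log n)$. If $r\to\infty$, $r=o(\log n)$ and $b\le n^{1-a}$, then*

$$\mathcal V^*_{r,b}(\mathbf x)=\big(1-2/d+o(1)\big)|E|.$$

*Proof.* See Appendix A.1.6. ∎

Thus the best such symmetrizer removes asymptotically a fraction $2/d$ of the variance of group averaging.

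## 4 Conclusion

We determined the best consistency available from sorting the outputs of a noisy local network. With a virtual node of linear width, the optimal variance is the cost of partitioning the graph into subsets of receptive fields. The optimal entropy, and the bandwidth needed for exact canonicalization, are given by fractional domination. Appendix A.3 lists the cases that remain open.

## References

[1] J. Kim, T. D. Nguyen, A. Suleymanzade, H. An, S. Hong. Learning probabilistic symmetrization for architecture agnostic equivariance. NeurIPS, 2023.

[2] R. Lipton, R. Tarjan. Applications of a planar separator theorem. SIAM J. Comput., 1980.

[3] S.-O. Kaba et al. Equivariance with learned canonicalization functions. ICML, 2023.

[4] O. Puny et al. Frame averaging for invariant and equivariant network design. ICLR, 2022.

[5] N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML, 2024.

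[6] Y. Sverdlov, B. Friedman, S. Hordan, N. Dym. When and how to canonize: a generalization perspective. arXiv:2605.11008.

[7] R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.

[8] A. Loukas. How hard is to distinguish graphs with graph neural networks? NeurIPS, 2020.

[9] R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809.

[10] J. Gaudio, M. Rácz, A. Sridhar. Average-case and smoothed analysis of graph isomorphism. arXiv:2211.16454.

[11] T. Hutchcroft, O. Rospuskova, O. Tamuz. Local coordination and the geometry of social networks. arXiv:2602.12571.

[12] R. Peretz, D. Kraizberg. Entropy bounds for local coordination and graph amenability. arXiv:2606.01963.

[13] H. Finner. A generalization of Hölder's inequality and some probability inequalities. Ann. Probab., 1992.

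[14] S. Bubeck. Convex optimization: algorithms and complexity. Found. Trends Mach. Learn., 2015.

[15] N. Alon, J. Spencer. *The Probabilistic Method*. Wiley.

[16] D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-$k$ families of functions. Random Struct. Algorithms, 2015.

[17] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. IEEE Trans. Inf. Theory, 2010.

[18] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM, 2002.

[19] N. Buchbinder, J. Naor, R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. STOC, 2013.

[20] O. Schramm. Hyperfinite graph limits. Electron. Res. Announc. Math. Sci., 2008.

[21] A. Hassidim, J. Kelner, H. Nguyen, K. Onak. Local graph partitions for approximation and testing. FOCS, 2009.

[22] I. Newman, C. Sohler. Every property of hyperfinite graphs is testable. SIAM J. Comput., 2013.

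[23] B. Awerbuch. Complexity of network synchronization. J. ACM, 1985.

[24] B. Kille, R. Groot Koerkamp, et al. A near-tight lower bound on the density of forward sampling schemes. Bioinformatics.

## A Appendix

### A.1 Proofs

#### A.1.1 Common Tools

We use Finner's inequality [13] in the following form. Let $(X_u)$ be independent, and let each event $\mathcal A_v$ be determined by $(X_u)_{u\in I_v}$. If $\lambda_v\ge0$ and $\sum_{v:u\in I_v}\lambda_v\le1$ for every $u$, then

$$\mathbb P\Big(\bigcap_v\mathcal A_v\Big)\le\prod_v\mathbb P(\mathcal A_v)^{\lambda_v}.$$

**Lemma 1 (prescribed ranks).** *Let $\mathbf x$ have $T$ different $r$-types. Let $S\subseteq V$ carry weights $\lambda_v\ge0$ with $\sum_{v\in S\cap B_r(u)}\lambda_v\le1$ for all $u$. For every $(r,b)$-symmetrizer and every injection $\sigma:S\to[n]$,*

$$\mathbb P(\pi|_S=\sigma)\le2^b(4T)^n\,n^{-\sum_{v\in S}\lambda_v}.$$

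*Proof.* Let $\pi_w$ be the ranking obtained by always using $q_w$. The event is contained in $\bigcup_w\{\pi_w|_S=\sigma\}$, so it suffices to treat $b=0$.

Let $G$ be the distribution function of the score of a uniformly random node. Put

$$U_v=G(Z_v-)+\xi_v\big(G(Z_v)-G(Z_v-)\big),\qquad Q_v=\lceil nU_v\rceil .$$

Then $U_v$ is a nondecreasing function of the key of $v$. At a uniformly random node it is uniform on $[0,1]$, so $\sum_v\mathbb P(Q_v=i)=1$ for each $i\in[n]$. The law of $Q_v$ depends only on the type of $v$. Hence $\mathbb P(Q_v=i)\le1/m_v$, where $m_v$ counts the nodes of that type.

If $\pi|_S=\sigma$, then $(Q_v)_{v\in S}$ is nondecreasing in the order $\sigma$. There are at most $\binom{n+|S|-1}{|S|}\le4^n$ such vectors. By Finner's inequality and $\lambda_v\le1$, each has probability at most

$$\prod_{v\in S}m_v^{-\lambda_v}\le n^{-\sum\lambda_v}\prod_{v\in V}\frac n{m_v}\le n^{-\sum\lambda_v}\,T^n.$$

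The last step is the AM–GM inequality, since $\sum_vn/m_v=nT$. ∎

**Stable edges.** For an integer $D\ge1$, let $H$ be the deterministic graph on $[n]$ whose edges are the pairs with $\bar A_{ij}\ge1/D$. Its degrees are at most $\Delta D$. Define the random set of *stable edges*

$$F=\{uv\in E:\pi(u)\pi(v)\in H\}.$$

Since $\sum_{i<j}\bar A_{ij}^2\le\sum_{ij\in H}\bar A_{ij}+|E|/D=\mathbb E|F|+|E|/D$, we have

$$\mathcal V\ge\mathbb E|E\setminus F|-|E|/D.\tag{2}$$

The next two lemmas are used in the constructions.

**Lemma 2 (advice).** *Let $\nu$ be a distribution on a finite set, and let $\alpha=(\alpha_v)$ be extra node labels from its support. Suppose $b\ge n+\sum_v\log(1/\nu(\alpha_v))$. Then an $(r,b)$-symmetrizer on $\mathbf x$ can simulate any $(r,0)$-symmetrizer on $(\mathbf x,\alpha)$: conditionally on an event of probability at least $1-e^{-2^n}$, their presentations of $\mathbf x$ have the same law.*

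*Proof.* Each node uses part of its noise to draw independent samples $\alpha_v^1,\alpha_v^2,\dots$ from $\nu$. Let $W$ be the least $j\le2^b$ such that the input labeled by $\alpha^j$ is isomorphic to $(\mathbf x,\alpha)$. Set $W=1$ if there is none. This function is invariant.

Each trial succeeds with probability at least $\prod_v\nu(\alpha_v)\ge2^{n-b}$, so all fail with probability at most $e^{-2^n}$. Every node can read $\alpha^W$ throughout its ball. It runs the given rule using these labels and the remaining, independent noise. ∎

A *block* is an ordered set of nodes. Its *pattern* is its induced adjacency matrix in that order.

**Lemma 3 (layout).** *Partition $V$ into blocks. Give each block an integer $p$ and an independent $\eta\sim\mathrm{Unif}[0,1]$, and give its $j$-th node the score $3p+\eta+jn^{-6}$. With probability at least $1-n^{-3}$, sorting lists each block consecutively and in order, with $p$ nondecreasing.*

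*Proof.* The conclusion holds if the variables $\eta$ differ pairwise by more than $n^{-5}$. This fails with probability at most $\binom n2\cdot2n^{-5}$. ∎

#### A.1.2 Proof of Theorem 1 (Section 2.1)

**Lower bound.** We may assume that $n$ is large. Let $k$ be the largest size of an $r$-ball. Both $k$ and the number $T$ of types are bounded by constants. Take $D=\lceil\log n\rceil$.

A *witness* is a set of at most $k+1$ nodes that is connected in $F$ and is contained in no $r$-ball of $\mathbf x$. It has at least two nodes. Let $M$ be the largest size of a family of witnesses at pairwise distance greater than $2r$ in $\mathbf x$.

Take such a family, and delete from $F$ all edges incident to nodes within distance $2r$ of it. This deletes at most $CM$ edges. By maximality, the remaining edges connect no witness. Every remaining component has at most $k$ nodes, since any connected set of $k+1$ nodes is a witness. Each component therefore lies in an $r$-ball, and

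$$\operatorname{cut}_r(\mathbf x)\le|E\setminus F|+CM.\tag{3}$$

If $M\ge t$, then $F$ contains spanning trees of $t$ separated witnesses $S_1,\dots,S_t$. There are at most $2^{\Delta n}$ choices for this forest. Fix one, and put $S=\bigcup_i S_i$. If the forest lies in $F$, then $\pi|_S$ is one of at most $(n(\Delta D)^k)^t$ maps. Indeed, a root of each tree has $n$ possible ranks, and every other node has at most $\Delta D$ once its parent's rank is known.

Give each node of $S_i$ the weight $1/(|S_i|-1)$. An $r$-ball meets at most one $S_i$ and omits at least one of its nodes, so Lemma 1 applies. The total weight is at least $t(1+1/k)$. For large $n$,

$$\mathbb P(M\ge t)\le2^{b+\Delta n}(4T)^n\big((\Delta D)^kn^{-1/k}\big)^t\le2^{b+Cn}n^{-t/(2k)}.$$

This is at most $2^{-n}$ when $t=\lceil2k(b+Cn+n)/\log n\rceil$. As $M\le n$, we obtain $\mathbb EM=O((n+b)/\log n)$. Now combine (2) and (3).

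**Upper bound.** Take an optimal partition, and choose for each part a center whose $r$-ball contains it. Merge parts with the same center, and order each part to make it a block. Color the nodes with a bounded number of colors so that distinct nodes within distance $2r$ have different colors.

The advice at $v$ consists of its color, its center's color, its block's pattern, and its position in the block. The alphabet has bounded size, so Lemma 2 applies with uniform $\nu$ once $b\ge Cn$.

Each node finds its center as the unique node of the specified color in its ball. Apply Lemma 3 with $p$ indexing the pattern and $\eta$ drawn from the center's noise. The multiset of patterns is fixed. Outside an event of probability $n^{-3}+e^{-2^n}$, the presentation therefore contains a fixed block-diagonal graph with $|E|-\operatorname{cut}_r(\mathbf x)$ edges. Comparing two independent presentations gives

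$$\mathcal V\le\operatorname{cut}_r(\mathbf x)+2|E|\big(n^{-3}+e^{-2^n}\big)\le\operatorname{cut}_r(\mathbf x)+1.\qquad∎$$

#### A.1.3 Proof of Theorem 2 (Section 2.1)

Without advice, the number of parts with a given pattern fluctuates, and one extra part can shift all later ones out of alignment. We prevent this by repacking the parts into blocks of a common length.

**Lemma 4 (alignment).** *Suppose each node selects a leader $c(v)\in B_{r_0}(v)$ by an equivariant rule using only its $r_0$-view. Let $X$ count the edges whose endpoints select different leaders. For every $\delta>0$ there are $r$ and $n_0$, depending only on $r_0,\Delta,\delta$, such that the rule yields an $(r,0)$-symmetrizer with $\mathcal V\le\mathbb EX+\delta n$ on all inputs with $n\ge n_0$.*

*Proof.* Call the set of nodes selecting a given leader a *cluster*. It has at most $k=(\Delta+1)^{r_0}$ nodes. Choose an integer $L$, then $\beta\in(0,1)$, then an integer $R$, such that

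$$\Delta k/L\le\delta/4,\qquad\Delta L\big(\beta+(1-\beta)^R\big)\le\delta/4.$$

Give the nodes fresh continuous random priorities, and use them to resolve all choices below.

Make each component with at most $R$ nodes into one block, ordered so that its pattern is lexicographically least. In the other components, every $R$-ball has at least $R$ nodes. There, mark each node independently with probability $\beta$. Send the cluster with leader $u$ to a *hub*: a marked node of $B_R(u)$ if one exists, and $u$ otherwise. The expected number of hubs is at most $n(\beta+(1-\beta)^R)$.

Each hub lists the nodes it receives, one cluster after another. It cuts the list into blocks of exactly $L$ nodes. The fewer than $L$ leftover nodes become singleton blocks.

An edge between different blocks is counted by $X$, or lies in a cluster split at the end of a length-$L$ block, or touches a leftover node. There are at most $n/L$ split clusters. The expected number of edges between blocks is thus at most $\mathbb EX+\delta n/2$.

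The block of a node is determined by a view of radius $r=O(r_0+R)$. Apply Lemma 3, drawing $\eta$ from fresh noise at the first node of each block. Let $p$ enumerate first the patterns of small components, then those of length-$L$ blocks, and finally the leftover singleton.

Suppose the layout succeeds. The small components then occupy a deterministic initial segment and induce a deterministic matrix there. The length-$L$ blocks follow in consecutive slots whose positions are deterministic.

Let $N_p$ count the length-$L$ blocks with index at most $p$. It is a sum over nodes of indicators determined by $r$-views, so $\operatorname{Var}(N_p)=O(n)$. Take an independent sample with counts $N'_p$. At most $\sum_p|N_p-N'_p|$ slots have different patterns in the two samples or are filled in only one. The number of patterns is bounded, so this sum has expectation $O(\sqrt n)$. Consequently

$$\mathcal V\le\mathbb EX+\delta n/2+O(\sqrt n).\qquad∎$$

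It remains to select good leaders locally. Let $\mu_v$ range over probability vectors supported on $B_\rho(v)$, and consider the convex function

$$\Phi(\mu)=\tfrac12\sum_{uv\in E}\|\mu_u-\mu_v\|_1 .$$

Point masses at the centers of an optimal partition show that $\min\Phi\le\operatorname{cut}_\rho(\mathbf x)$.

We use the projected subgradient bound [14, Theorem 3.2]. On a compact convex set of diameter at most $R_0$, with subgradients of norm at most $G_0$, the average of $s$ iterates with step size $R_0/(G_0\sqrt s)$ has error at most $R_0G_0/\sqrt s$.

Start from uniform vectors. Use the subgradient whose coordinate $(v,w)$ is

$$\tfrac12\sum_{u\sim v}\operatorname{sign}\big(\mu_v(w)-\mu_u(w)\big),\qquad \operatorname{sign}(0)=0.$$

With $k=(\Delta+1)^\rho$, we can take $R_0=\sqrt{2n}$ and $G_0=\Delta\sqrt{kn}$. The step size does not depend on the input, and projection acts separately on each $\mu_v$. So the averaged vector $\mu_v$ is an equivariant function of the $(\rho+s)$-type of $v$. For a large constant $s$,

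$$\Phi(\mu)\le\operatorname{cut}_\rho(\mathbf x)+\delta n/4.$$

Round with exponential clocks [18, 19]. Each node $w$ draws an independent standard exponential $\tau_w$, and $c(v)$ minimizes $\tau_w/\mu_v(w)$ over $w$. For an edge $uv$, put $\theta=\frac12\|\mu_u-\mu_v\|_1$. For $w$ in both supports,

$$\mathbb P\big(c(u)=c(v)=w\big)=\Big(\sum_z\max\Big\{\frac{\mu_u(z)}{\mu_u(w)},\frac{\mu_v(z)}{\mu_v(w)}\Big\}\Big)^{-1}\ge\frac{\min\{\mu_u(w),\mu_v(w)\}}{1+\theta}.$$

Summing over $w$ gives $\mathbb P(c(u)=c(v))\ge(1-\theta)/(1+\theta)\ge1-2\theta$. Hence $\mathbb EX\le2\Phi(\mu)$. Lemma 4 with $\delta/2$ completes the proof. ∎

#### A.1.4 Proof of Theorem 3 (Section 2.2)

**Lower bounds.** By linear programming duality, the largest total weight allowed in Lemma 1 for $S=V$ is $\gamma_r$. Each ranking therefore has probability at most $2^b(4T)^nn^{-\gamma_r}$.

A presentation arises from $|\mathrm{Aut}(\mathbf x)|$ rankings. Following a spanning tree shows that $|\mathrm{Aut}(\mathbf x)|\le n\Delta^{n-1}$. This proves part 1, and the lower bounds in parts 2 and 3 follow.

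**Construction.** Fix $\delta\in(0,1)$, and let $y\in[0,1]^V$ attain $\gamma_r$. A *word* is a string of $\lceil\delta\log n\rceil$ bits. Assign $\lceil y_u/\delta\rceil+1$ words to each node $u$. Every $r$-ball then holds at least $(1+\delta)\log n$ bits. The total number of bits is

$$J\le\gamma_r\log n+2\delta n\log n+O_\delta(n).$$

Color the nodes as in Appendix A.1.2. Let the score of $v$ be an injective integer code for the isomorphism class of its rooted ball, with colors and words.

Suppose first that all words are independent and uniform. Distinct nodes $v,v'$ can have equal scores only if they have the same color, in which case their balls are disjoint. Colors within a ball are distinct, so there is at most one color-preserving isomorphism between the balls. Given the words in one ball, at most one assignment in the other produces a tie. Thus

$$\mathbb P(Z_v=Z_{v'})\le n^{-1-\delta},\tag{4}$$

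and the expected number of nodes involved in ties is at most $n^{1-\delta}$.

**Part 2.** We *freeze* some words by supplying their values as advice, and draw the others from node noise. The advice at a node is its color, its number of words, its number of frozen words, and their values. Let $\nu$ choose the first three items uniformly among their boundedly many possibilities, and then choose the values uniformly. Lemma 2 requires $O_\delta(n)$ bits in addition to the frozen bits. Since $b/n\to\infty$, we can freeze either all the words or at least $b-O_\delta(n)$ bits.

By averaging, some choice of frozen values keeps the expected number of tied nodes at most $n^{1-\delta}$. The unfrozen words determine the ranking apart from the order of tied nodes. The failure event of Lemma 2 contributes at most $1+e^{-2^n}\log n!=O(1)$ bits. Hence

$$\mathcal H\le\big(J-b+O_\delta(n)\big)_++n^{1-\delta}\log n+O(1).$$

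Let $n\to\infty$ and then $\delta\to0$.

Suppose now that all balls have $k$ nodes. Use no colors or advice. Give each node $\lceil(1/k+\delta)\log n\rceil$ random bits, and again let the score encode the rooted ball. Nodes at distance greater than $2r$ tie with probability at most $k!\,n^{-1-\delta}$. Closer nodes tie only if their own strings agree, which has probability at most $n^{-\delta}$. The expected number of tied nodes is $O(n^{1-\delta})$, so

$$\mathcal H\le(1/k+\delta)n\log n+O(n).$$

This proves the formula for $b\le n\sqrt{\log n}$. The general case covers larger $b$.

**Part 3.** The Lovász local lemma [15] states that events of probability at most $p$, each mutually independent of all but at most $m$ others, can all be avoided if $ep(m+1)\le1$. Each event in (4) shares words with $O(n)$ others. For large $n$, some assignment of words therefore has no ties.

Freeze this entire assignment, using $b=J+O_\delta(n)$ bits. Outside an event of probability $e^{-2^n}$, the presentation is fixed. Since $\gamma_r=\Omega(n)$ and $\delta$ is arbitrary, part 3 follows. ∎

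#### A.1.5 Proof of Theorem 4 (Section 2.3)

Fix $D$, and let $H,F$ be as in (2). Let $T\le n^{1-a}$ be the number of types, and set

$$K=(\Delta+1)^{2r+1}=n^{o(1)},\qquad L=\Big\lfloor\frac{a\log n}{4\log(\Delta D+1)}\Big\rfloor,\qquad t=\lceil n^{1-a/8}\rceil .$$

An *escape* is an ordered pair $(u,v)$ at distance exactly $2r+1$ in $\mathbf x$ and at most $L$ in $F$. Call a family of pairs *separated* if all its endpoints are at pairwise distance greater than $2r$ in $\mathbf x$.

We first show that a separated family of $t$ escapes is unlikely. As in Lemma 1, fix the broadcast at the cost of a factor $2^b$. Fix one of the at most $\binom{nK}t$ possible families $(u_i,v_i)_{i\le t}$. Its $2t$ keys are independent. Condition on the keys of the $u_i$.

There are $\binom nt$ choices for the set of ranks of the $u_i$. Each choice determines every $\pi(u_i)$, since their relative order is known. If the pairs are escapes, each $\pi(v_i)$ then has at most $(\Delta D+1)^L\le n^{a/4}$ possible values. So the relative order of the $v_i$ must lie in a list of length at most $\binom ntn^{at/4}$ that depends only on the conditioned keys.

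Suppose $t_j$ of the $v_i$ have type $j$. Their keys are independent, and identically distributed within each type. Any given order therefore has probability at most $\prod_j1/t_j!\le T^t/t!$. The probability of a separated family of $t$ escapes is thus at most

$$2^b\Big(\frac{e^3KTn^{2+a/4}}{t^3}\Big)^t\le2^b\big(e^3Kn^{-3a/8}\big)^t=o(1).$$

Outside this event, take a maximal separated family of escapes. Every escape has an endpoint within distance $2r$ of it. Hence at most $2tK^2=o(n)$ nodes are first endpoints of escapes. Delete their edges from $F$. In the remaining graph, the radius-$L$ ball about any node $u$ lies in $B_{2r}(u)$ and has at most $K$ nodes.

Choose a node, and let $P_j$ be its radius-$j$ ball in the remaining graph. Some $j<L$ satisfies $|P_{j+1}|\le K^{1/L}|P_j|$. Remove $P_j$ as one part, which cuts at most $\Delta(K^{1/L}-1)|P_j|$ edges, and repeat. The total cost is $o(n)$, because $\log K=o(L)$.

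Thus $\operatorname{cut}_{2r}(\mathbf x)\le\mathbb E|E\setminus F|+o(n)$. Apply (2) and let $D\to\infty$. ∎

#### A.1.6 Proofs of Propositions 1 and 2 (Section 3)

**Proposition 1.** Fix $D$, and let $H,F$ be as in (2). Take an independent copy of all $n$ keys, and let $N(z)$ count the copied keys that are at most $z$. Define $Y_v=N(\text{key of }v)$.

The copy contains $\lfloor n/(2r+1)\rfloor$ independent keys. Their values $U_v$ from Lemma 1 are uniform, since there is only one type. With probability $1-o(1)$, they leave no gap in $[0,1]$ longer than $(\log n)^2/n$. Call such an $N$ *good*. Given a good $N$, every value of $Y_v$ has probability at most $(\log n)^2/n$.

Let $H^+$ consist of the integer pairs within $4r+2$, in each coordinate, of an oriented edge of $H$. Each integer has $O(1)$ partners in $H^+$.

For an edge $uv$, realize the copy by resampling the noise and tie-breakers on $B_r(u)\cup B_r(v)$. This copy is independent of the keys of $u$ and $v$, so $(Y_u,Y_v)$ has the correct law. At most $4r+2$ keys change, so $Y_u$ and $Y_v$ are within $4r+2$ of $\pi(u)$ and $\pi(v)$. Hence

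$$\mathbb P(uv\notin F)\ge\theta:=\mathbb P\big((Y_u,Y_v)\notin H^+\big).$$

Now apply the same scoring rule and the same $N$ to a cycle of length $2r+2$ with fresh noise. The views of two adjacent nodes have the same joint law as on the long cycle. The expected number of consecutive pairs outside $H^+$ is therefore $(2r+2)\theta$.

If at most one consecutive pair lies outside $H^+$, then the vector $Y$ is one of $O(n)$ vectors. Each noise variable belongs to $2r+1$ views. Given a good $N$, Finner's inequality bounds the probability of each vector by

$$\big((\log n)^2/n\big)^{(2r+2)/(2r+1)}=o(1/n).$$

Thus $(2r+2)\theta\ge2-o(1)$. By (2), $\mathcal V\ge n/(r+1)-n/D-o(n)$. Let $D\to\infty$. ∎

**Proposition 2.** For large $n$ there is only one $r$-type, and the girth exceeds $4r+1$. Theorem 4 and (1) give $\mathcal V^*_{r,b}\ge|E|-n-o(n)$.

For the upper bound, mark nodes independently with probability $\beta$. Each node selects its nearest marked node within distance $R$, breaking ties by common random priorities. It selects itself if there is none. The clusters are connected, because every node on a shortest path to a selected mark selects that same mark.

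The expected number of clusters is at most $n(\beta+(1-\beta)^R)$, which is at most $\delta n$ for suitable constants $\beta,R$. Hence $\mathbb EX\le|E|-n+\delta n$. Lemma 4 gives $\mathcal V\le|E|-n+2\delta n$ at a constant radius. Since $r\to\infty$ and $|E|=dn/2$, the claim follows. ∎

### A.2 Extended Related Work (Continued from Section 2.4)

**Locally dependent variables.** Lemma 1 rests on Finner's inequality [13], and its use here is close in spirit to tail bounds for read-$k$ families [16]. Lemma 2 is an equivariant form of communication by rejection sampling [17]. Wrapping a window rule around a cycle one step longer than the window, as in Proposition 1, is an idea from lower bounds for sampling schemes [24].

**Local partitions.** Local constructions of hyperfinite partitions go back to Schramm [20] and Hassidim et al. [21]. Newman and Sohler [22] show that local statistics determine a hyperfinite graph up to small edit distance. Lemma 4 adds the alignment needed for independent runs of a sort to produce nearly the same matrix. The relaxation $\Phi$ and its rounding come from metric labeling and multiway cut [18, 19]. The ball growing in Appendix A.1.5 is due to Awerbuch [23].

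### A.3 Limitations (Continued from Section 4)

The results are asymptotic, and their constants grow quickly with $r$ and $\Delta$. They make no numerical prediction for the benchmarks in [1]. They concern the input to the base function, and a base function that has learned to be nearly invariant can have small output variance regardless.

The constructions show what the model permits and do not show that training finds it. In particular, the virtual node of Lemma 2 is computationally unrestricted.

Three cases remain open at a fixed radius: the exact variance for $b=o(n)$, the variance for $b=\Theta(n\log n)$ below the canonicalization threshold, and the exact entropy for $b=O(n)$ when ball sizes differ.
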